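# CONVERGENCE OF THE TRUNCATED PERCEPTRON FROM A SINGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract** — Harmonic Grammar (HG) requires non-negative weights, and the *truncated Perceptron* supplies them by stopping every demotion at zero. Magri (2013) proves that it converges by simulating it with the original Perceptron on an enlarged data set. I give a direct proof, which uses no earlier convergence theorem and yields a bound at least as good. It consists of Ridgway's classical distance estimate and the standard observation that truncation cannot increase the distance to a non-negative vector. The same inequality shows that the learner needs exponentially many errors on Magri's counterexample. With ten constraints, a count by hand gives over five million errors for every order of the data.

**Contents**

1. Introduction
2. Every error brings the truncated Perceptron closer to its target
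3. Convergence on the counterexample is slow for every training sequence
4. Stochastic learning requires no new argument
5. Conclusions

Appendix A. Technical details

## 1. Introduction

An *error-driven* learner sees its data one by one and revises its grammar only when that grammar fails. In HG, a grammar is a vector of non-negative constraint weights. The Perceptron rule can drive weights below zero, so Magri (2013, 2015) truncates its updates. His main theorem (theorem 2 of the 2013 manuscript, to which all my comparisons refer) bounds the errors of the truncated learner in terms of the radius and margin of the data. Convergence of a Perceptron with sign-constrained weights had been studied earlier by Amit, Wong, and Campbell (1989).

Section 2 proves Magri's theorem by following a single quantity, the distance from the current weights to a fixed solution. The ingredients are classical. Decreasing distances go back to Agmon (1954) and Motzkin and Schoenberg (1954). For the original Perceptron, the argument is due to Ridgway (1962). It is presented in Block and Levin (1970, §2) and generalized in Bauschke and Tung (2026), whose attribution I follow. That projection onto a convex set preserves such estimates is the standard step in the analysis of projected subgradient methods (Polyak 1969; Zinkevich 2003). I show that these two ideas replace the whole of Magri's proof.

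Section 3 turns to Magri's second contribution, a family of data on which convergence is very slow. His evidence consists of simulations and numerical optimization for five to ten constraints, and he notes that his lower bound does not readily carry over to the truncated rule (his footnote 8; see Magri 2016 for the broader comparison with Optimality Theory). I prove slow convergence for both rules as the number of constraints grows. Section 4 covers the stochastic learner, and section 5 concludes. The body of the paper explains and states the results, and appendix A proves them without relying on any cited result.

## 2. Every error brings the truncated Perceptron closer to its target

### 2.1. The learning algorithm

Suppose there are $n$ constraints. A piece of data compares an intended winner with a loser. It is recorded as an *elementary weighting condition* (EWC), the vector $\mathbf a\in\mathbb Z^n$ of the loser's violations minus the winner's. A weight vector $\boldsymbol\theta$ is *consistent* with $\mathbf a$ if $\langle\boldsymbol\theta,\mathbf a\rangle>0$. Scalar products and norms are Euclidean, and inequalities between vectors are componentwise.

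The training set $\mathbf A$ is a non-empty finite set of EWCs. Magri needs finiteness too, since his bound is otherwise infinite. The set is *HG-consistent* if some non-negative vector is consistent with all its members.

The learner starts at $\boldsymbol\theta=\mathbf 0$ and receives members of $\mathbf A$ in any order, with repetitions allowed. It makes an *error* on $\mathbf a$ when $\langle\boldsymbol\theta,\mathbf a\rangle\le0$. In that case only, it replaces $\boldsymbol\theta$ with $\boldsymbol\theta'$, using either the *original* rule (1a) or the *truncated* rule (1b).

$$\text{a. }\ \theta'_k=\theta_k+a_k\qquad\qquad\text{b. }\ \theta'_k=\max\{\theta_k+a_k,\,0\}\tag{1}$$

Rule (1b) is Magri's general rule (37b). For binary constraints it coincides with his rule (7), which skips the demotion of a null weight.

The *radius* of the data is $\rho=\max_{\mathbf a\in\mathbf A}\|\mathbf a\|$. The *margin* $\mu$ and the *non-negative margin* $\mu_+$ are defined in (2). HG-consistency says exactly that $\mu_+>0$.

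$$\mu(\mathbf A)=\max_{\|\mathbf v\|=1}\ \min_{\mathbf a\in\mathbf A}\langle\mathbf v,\mathbf a\rangle\qquad\qquad\mu_+=\max_{\|\mathbf v\|=1,\ \mathbf v\ge\mathbf 0}\ \min_{\mathbf a\in\mathbf A}\langle\mathbf v,\mathbf a\rangle\tag{2}$$

Finally, $\mathbf E=\{\mathbf e_1,\dots,\mathbf e_n\}$ is the standard basis. These are Magri's "dummy data", and I need them only to state his bound.

### 2.2. The convergence theorem

Multiplying all weights by a positive number does not change an HG grammar. We can therefore choose a target $\mathbf u\ge\mathbf 0$ which scores at least $\rho^2$ on every training EWC. Expanding a square shows that each original update then reduces the squared distance to $\mathbf u$ by at least $\rho^2$. Truncation can only reduce it further, because zero is closer than any negative number to a non-negative target weight.

For example, let the only EWC be $\mathbf a=(-3,1)$, so that $\rho^2=10$, and take $\mathbf u=(1,13)$. The weights $(1,2)$ err on $\mathbf a$ and lie at squared distance 121 from $\mathbf u$. The original update gives $(-2,3)$, at squared distance 109. Truncation gives $(0,3)$, at squared distance 101.

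A squared distance cannot become negative, so the errors must stop. Appendix A.1 writes this out as a proof of the following theorem.

**Theorem 1.** *Let $\mathbf A$ be HG-consistent. On any training sequence from $\mathbf A$, the learner with the truncated rule (1b) keeps its weights non-negative, and its number $T$ of errors satisfies*

$$T\ \le\ \left(\frac{\rho}{\mu_+}\right)^2\ \le\ \left(\frac{\rho}{\mu(\mathbf A\cup\mathbf E)}\right)^2\ <\ \infty.\tag{3}$$

*The final weights are consistent with every EWC presented after the last error, hence with all of $\mathbf A$ if every EWC keeps recurring.* ■

The second bound in (3) is the general version of Magri's theorem 2. His version for binary constraints follows, since then $\rho^2\le n\le n^2$. The first bound can be strictly better: for $\mathbf A=\{\mathbf e_1\}$ the two bounds are $1$ and $n$. It is attained for $\mathbf A=\mathbf E$, where convergence takes exactly $n$ errors.

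### 2.3. Comparison

Magri's proof (his appendices C.1 and C.2) has four components:

- the Block–Novikoff theorem (Block 1962; Novikoff 1962), proved by tracking a norm and a scalar product and joining them with the Cauchy–Schwarz inequality;
- a simulation of each truncated update by several original updates on $\mathbf A\cup\mathbf E$;
- a perturbation lemma, which makes $\mathbf A\cup\mathbf E$ consistent so that the Block–Novikoff theorem applies;
- a computation of the radius of $\mathbf A\cup\mathbf E$.

The proof of convergence and of the first bound in (3) uses none of them. A one-sentence perturbation appears only afterwards, to compare the two bounds. One could also avoid the simulation by carrying the truncation through the Block–Novikoff proof. That route still needs two estimates, a check of the truncation in each, and Cauchy–Schwarz. Here there is one estimate and one check.

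### 2.4. Summary

The truncated Perceptron converges for the same reason as the original, at the cost of one inequality between real numbers. This proof is simpler than any I know to have been written for Magri's theorem. It is not a new technique, however. It is the projected subgradient estimate reduced to what this learner needs, and I do not claim to have simplified that general estimate.

## 3. Convergence on the counterexample is slow for every training sequence

### 3.1. The counterexample

For $n\ge5$, Magri's training set $\mathbf A_n$ (his appendix B.1) consists of the $n-1$ EWCs in (4). Its squared radius is 12.

$$\begin{aligned}\mathbf a^k&=\mathbf e_k-3\mathbf e_{k+1}+\mathbf e_{k+2}+\mathbf e_{k+3}\qquad(1\le k\le n-3)\\ \mathbf a^{n-2}&=\mathbf e_{n-2}-2\mathbf e_{n-1}+\mathbf e_n\\ \mathbf a^{n-1}&=\mathbf e_{n-1}-\mathbf e_n\end{aligned}\tag{4}$$

Call a run *complete* if it ends with weights consistent with all of $\mathbf A_n$.

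### 3.2. Error-bounds for complete runs

It is a familiar point that data which demand large weights make the Perceptron slow (Minsky and Papert 1969). The inequality behind theorem 1 makes this available for the truncated rule as well. With the origin in place of the target, it says that $\|\boldsymbol\theta\|^2$ grows by at most $\rho^2$ per error. On the other hand, integer weights consistent with (4) must be exponentially large. This gives the lower bound in claim (I) below (appendix A.2). Claim (II) comes from a finer count (appendix A.3).

**Theorem 2.** *Let $T$ be the number of errors in a complete run on $\mathbf A_n$, and let $\lambda=1+\sqrt2$.*

**(I)** *With either rule in (1),*

$$\tfrac1{24}\,\lambda^{2n-6}\ \le\ T\ \le\ 12\,\lambda^{2n}.\tag{5}$$

**(II)** *If $n=10$, then $T\ge5{,}039{,}435$ with the truncated rule and $T\ge4{,}314{,}279$ with the original rule.* ■

These bounds fit Magri's simulations. His mean error count for the truncated rule grows by a factor of about 5.87 from nine to ten constraints, and $\lambda^2\approx5.83$. With ten constraints, his runs average 6.45 million errors for the truncated rule and 4.94 million for the original rule. Theorem 2 shows that no ordering of the data could have done much better.

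## 4. Stochastic learning requires no new argument

The *stochastic* learner tests a perturbed copy of its weights. It makes an error when $\langle\boldsymbol\theta+\boldsymbol\epsilon,\mathbf a\rangle\le0$, where the noise $\boldsymbol\epsilon$ is drawn anew at each step and satisfies $|\epsilon_k|\le\Delta$. It then updates the unperturbed weights by (1).

Moving the target further from the origin compensates for the noise (appendix A.4). This recovers the error-bounds of Magri's theorem 4, whose proof for the original rule he credits to Boersma and Pater (2008).

**Theorem 3.** *Let $\mathbf A$ be HG-consistent, let $\beta$ be the largest absolute value of an entry of its EWCs, and put $R=\rho^2+2n\Delta\beta$. The stochastic learner makes at most $R/\mu_+^2\le R/\mu(\mathbf A\cup\mathbf E)^2$ errors with the truncated rule, and at most $R/\mu(\mathbf A)^2$ errors with the original rule.* ■

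## 5. Conclusions

Magri's two findings about the truncated Perceptron are that it converges and that it can be exponentially slow. Both follow from one estimate of how an update changes the distance to a non-negative vector. Taking that vector to be a rescaled target grammar bounds the number of errors from above. Taking it to be the origin bounds the number from below.

## Appendix A. Technical details

### A.1. Proof of the convergence theorem 1

*Proof.* Let $\mathbf u\ge\mathbf 0$, and suppose that an error on $\mathbf a$ takes the weights from $\boldsymbol\theta$ to $\boldsymbol\theta'$. Then

$$\begin{aligned}\|\boldsymbol\theta'-\mathbf u\|^2&\overset{(a)}{\le}\|\boldsymbol\theta+\mathbf a-\mathbf u\|^2\\&=\|\boldsymbol\theta-\mathbf u\|^2+2\langle\boldsymbol\theta,\mathbf a\rangle+\|\mathbf a\|^2-2\langle\mathbf u,\mathbf a\rangle\\&\overset{(b)}{\le}\|\boldsymbol\theta-\mathbf u\|^2+\rho^2-2\langle\mathbf u,\mathbf a\rangle.\end{aligned}\tag{6}$$

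Step (6a) holds coordinate by coordinate, since replacing a negative number with zero brings it closer to $u_k\ge0$. Step (6b) holds because $\langle\boldsymbol\theta,\mathbf a\rangle\le0$ at an error and $\|\mathbf a\|\le\rho$.

Take $\mathbf u=(\rho^2/\mu_+)\mathbf v$, where $\mathbf v\ge\mathbf 0$ is a unit vector attaining $\mu_+$. Then $\langle\mathbf u,\mathbf a\rangle\ge\rho^2$ for every $\mathbf a\in\mathbf A$, so each error lowers $\|\boldsymbol\theta-\mathbf u\|^2$ by at least $\rho^2$. This quantity starts at $\rho^4/\mu_+^2$ and is never negative. Hence $T\le\rho^2/\mu_+^2$, which proves convergence.

It remains to compare the two bounds in (3). Adding a sufficiently small positive constant to every component of $\mathbf v$ makes them all positive and preserves the finitely many inequalities $\langle\mathbf v,\mathbf a\rangle>0$. Thus $\mu(\mathbf A\cup\mathbf E)>0$. A unit vector attaining this margin therefore has positive components, so $\mu(\mathbf A\cup\mathbf E)\le\mu_+$.

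Finally, the weights are non-negative by (1b), and an EWC which causes no error is by definition consistent with them. □

For the original rule, (6a) is an equality for every $\mathbf u\in\mathbb R^n$. The same argument then gives $T\le\rho^2/\mu(\mathbf A)^2\le\rho^2/\mu_+^2$. This is Ridgway's proof.

### A.2. Proof of theorem 2 (I)

*Proof.* Write $d_k=\theta_k-\theta_{k+1}$ for the *gaps* of a vector $\boldsymbol\theta$. The conditions $\langle\boldsymbol\theta,\mathbf a\rangle\ge1$ for $\mathbf a\in\mathbf A_n$ read as follows.

$$d_{n-1}\ge1,\qquad d_{n-2}\ge d_{n-1}+1,\qquad d_k\ge2d_{k+1}+d_{k+2}+1\quad(k\le n-3).\tag{7}$$

The final weights $\boldsymbol\theta$ of a complete run are integers, so they satisfy (7). Since $\lambda^2=2\lambda+1$, downward induction gives $d_k\ge\lambda^{n-2-k}$. Summing (6) with $\mathbf u=\mathbf 0$ over all errors gives $\|\boldsymbol\theta\|^2\le12T$. The lower bound follows:

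$$12T\ \ge\ \theta_1^2+\theta_2^2\ \ge\ \tfrac12d_1^2\ \ge\ \tfrac12\lambda^{2n-6}.\tag{8}$$

For the upper bound, let $\mathbf z$ have $z_n=0$ and gaps $\lambda^{n-k}-\frac12$. These gaps satisfy (7). Summing geometric series gives $0\le z_k\le\lambda^{n-k+1}/\sqrt2$, and then $\|\mathbf z\|^2\le\lambda^{2n}$. Hence $\mu_+\ge1/\|\mathbf z\|\ge\lambda^{-n}$, and appendix A.1 gives $T\le12\lambda^{2n}$ for both rules. □

### A.3. Proof of theorem 2 (II)

As in Magri's appendix C.5, I write the final weights as a sum of updates. An explicit vector replaces his linear program, and the effect of truncation is bounded separately.

*Proof.* The *first* part of the proof expresses $T$ through the final weights $\boldsymbol\theta$. Let

$$\mathbf w=(2169,\ 896,\ 369,\ 151,\ 61,\ 24,\ 9,\ 3,\ 1,\ 0).\tag{9}$$

Its components sum to 3683, and $\|\mathbf w\|^2=5{,}670{,}727$. It satisfies (7) with equality throughout, so $\langle\mathbf w,\mathbf a\rangle=1$ for all $\mathbf a\in\mathbf A_{10}$. For a number $s\le368.3$, define $\mathbf y$ by $y_k=w_k-s$. The entries of each EWC sum to zero, so $\langle\mathbf y,\mathbf a\rangle=1$ as well.

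Let $c_k\ge0$ be the total amount added to the $k$th weight by truncation during the run. Then $\boldsymbol\theta-\mathbf c$ is the sum of the $T$ EWCs which caused errors, and therefore

$$T=\langle\mathbf y,\boldsymbol\theta\rangle-\langle\mathbf y,\mathbf c\rangle.\tag{10}$$

The *second* part bounds $\langle\mathbf y,\boldsymbol\theta\rangle$ from below. The partial sums $Y_k=y_1+\dots+y_k$ are non-negative, because $\mathbf w$ is decreasing and its mean is at least $s$. Downward induction in (7) gives $d_k\ge w_k-w_{k+1}$. Summation by parts yields

$$\langle\mathbf y,\boldsymbol\theta-\mathbf w\rangle=\sum_{k=1}^{9}Y_k\big(d_k-(w_k-w_{k+1})\big)+Y_{10}\theta_{10}\ \ge\ Y_{10}\theta_{10}.\tag{11}$$

So if $Y_{10}\theta_{10}\ge0$, then $\langle\mathbf y,\boldsymbol\theta\rangle\ge\langle\mathbf y,\mathbf w\rangle=5{,}670{,}727-3683s$.

For the original rule, take $s=368.3$. Then $Y_{10}=0$ and $\mathbf c=\mathbf 0$, so the integer $T$ is at least $4{,}314{,}278.1$, as claimed.

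For the truncated rule, take $s=151$. Here $\theta_{10}\ge0$, and $y_k\le0$ for $k\ge4$. Also $c_1=0$, since the first weight is never demoted. Thus

$$T\ \ge\ 5{,}114{,}594-745\,c_2-218\,c_3.\tag{12}$$

The *third* part bounds $c_2$ and $c_3$. From here on, $\boldsymbol\theta$ denotes the weights just before an update. I use three facts:

- Each truncation adds at most 3 to a weight.
- For $k=1,2$, the weight $\theta_{k+1}$ falls only at errors on $\mathbf a^k$. Such an error requires $\theta_k\le3\theta_{k+1}$, because the weights are non-negative.
- The weight $\theta_1$ equals the number of earlier errors on $\mathbf a^1$.

Truncation of the second weight requires an error on $\mathbf a^1$ with $\theta_2\le2$, hence with $\theta_1\le6$. There are at most 7 such errors, so $c_2\le21$.

Truncation of the third weight requires an error on $\mathbf a^2$ with $\theta_3\le2$, hence with $\theta_2\le6$. Each such error raises $m=\min\{\theta_2,7\}$ by 1. The quantity $m$ falls only at errors on $\mathbf a^1$ with $\theta_2\le9$, hence with $\theta_1\le27$. So it falls at most 28 times, by at most 3 each time. Since $m$ starts at 0 and never exceeds 7, it rises at most $7+3\cdot28=91$ times. Hence $c_3\le273$.

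Substituting in (12) gives $T\ge5{,}114{,}594-15{,}645-59{,}514=5{,}039{,}435$. □

### A.4. Proof of theorem 3

*Proof.* At a stochastic error, $\langle\boldsymbol\theta,\mathbf a\rangle\le-\langle\boldsymbol\epsilon,\mathbf a\rangle\le n\Delta\beta$. Hence (6) holds with $R$ in place of $\rho^2$. Take $\mathbf u=(R/\mu_+)\mathbf v$, with $\mathbf v$ as in appendix A.1. The squared distance to $\mathbf u$ starts at $R^2/\mu_+^2$ and falls by at least $R$ at each error, so there are at most $R/\mu_+^2$ errors. The margins were compared in appendix A.1. For the original rule, $\mathbf u$ need not be non-negative, so $\mu(\mathbf A)$ can replace $\mu_+$. □
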